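# A self-adaptive inertial–viscosity algorithm for μ-hypomonotone, ρ-cohypomonotone inclusions: strong convergence for ρμ < 1 and an optimal restarted variant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suantai, Chuasuk, Cholamjiak, Tan and Peeyada proved strong convergence of a two-step inertial viscosity Tseng method for $0\in(X+Y)t$ in a Hilbert space, with $X$ monotone and $L$-Lipschitz and $Y$ maximal monotone. We remove the monotonicity of $X$. We assume that a solution exists and that $X+Y$ is $\mu$-hypomonotone and $\rho$-cohypomonotone with $\rho\mu<1$. This includes the range $\rho L<1$ of known double-loop methods and allows $\rho L$ to be arbitrarily large. A modified single-loop iteration converges strongly to the same viscosity solution, at the same cost per step and without knowledge of $L$, $\mu$ or $\rho$. When the constants are known and $0<\mu\le L$, a restarted variant reaches the residual $O\big(LD/((1-\rho\mu)N)\big)$ in $N$ steps. Here $D$ is the initial distance to the solution set and $N$ exceeds an explicit threshold. In infinite dimensions, this bound is optimal among deterministic methods up to an absolute constant, and no uniform residual bound tending to zero is possible for them when $\rho\mu\ge1$.

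*Keywords:* Inclusion problem; Tseng's method; Viscosity approximation; Cohypomonotone operator; Oracle complexity

## 1. Introduction

Throughout, $\mathbb H$ is a real Hilbert space, $X:\mathbb H\to\mathbb H$ is $L$-Lipschitz continuous, and $Y:\mathbb H\to2^{\mathbb H}$ is maximal monotone with resolvent $J^Y_\gamma=(I+\gamma Y)^{-1}$. We study the problem

$$\text{find } t\in\mathbb H\ \text{ such that }\ 0\in At,\qquad A:=X+Y, \tag{1.1}$$

and write $\Psi$ for its solution set. Variational inequalities and constrained min–max problems have this form. For min–max problems, $X$ is monotone only when the objective is convex–concave.

For monotone $X$, Tseng [2] solved (1.1) with one resolvent and two evaluations of $X$ per step. Gibali and Thong [4] obtained strong convergence by adding Moudafi's viscosity step [3]. Recently, Suantai et al. [1] studied the iteration

$$\begin{aligned}
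w_r&=t_r+\alpha_r(t_r-t_{r-1})+\beta_r(t_{r-1}-t_{r-2}),& z_r&=J^Y_{\vartheta_r}(w_r-\vartheta_rXw_r),\\
y_r&=z_r-\vartheta_r(Xz_r-Xw_r),& t_{r+1}&=\delta_rf(y_r)+(1-\delta_r)y_r,
\end{aligned}\tag{1.2}$$

where $f$ is a contraction and $\vartheta_r$ is self-adaptive. Their main result [1, Theorem 3.6] states that, for monotone $X$, the sequence $\{t_r\}$ converges strongly to $q=P_\Psi f(q)$. The recent adaptive methods in [5, 6] weaken Lipschitz continuity but retain monotonicity.

A standard relaxation of monotonicity is $\rho$-cohypomonotonicity of $A$ (Definition 2.1). Combettes and Pennanen [7] analysed the proximal point method in this setting, and Kohlenbach [8] proved strong convergence of its Halpern variant. Both use the resolvent of the whole sum $A$.

Explicit methods require a bound on $\rho L$. Following Diakonikolas et al. [9], Pethick et al. [10] reached $\rho L<1/2$ under the related weak Minty condition. For cohypomonotone problems in that range, Lee and Kim [11] and Cai et al. [12] obtained the residual rate $O(1/N)$.

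The widest range known to us is $\rho L<1$, due to Alacaoglu, Kim and Wright [13]. Their method has two loops and uses the values of $\rho$ and $L$. Up to logarithmic factors, it reaches accuracy $\varepsilon$ in $O\big(LD(1-\rho L)^{-2}\varepsilon^{-1}\big)$ evaluations.

We show that the relevant quantity is $\rho\mu$, where $\mu$ is a hypomonotonicity constant of $A$. One can always take $\mu=L$, but $\mu$ may be much smaller. Our results are as follows.

1. If $\Psi\neq\emptyset$ and $\rho\mu<1$, a single-loop modification of (1.2) converges strongly to $q=P_\Psi f(q)$ without using $L$, $\mu$ or $\rho$ (Theorem 3.6). The problems treated in [1] satisfy $\rho=\mu=0$. Some modification of (1.2) is necessary (Example 4.1).
2. With known constants and large $N$, a restarted variant has residual $O\big(LD/((1-\rho\mu)N)\big)$ (Theorem 3.8). Already for $\mu=L$, this removes the logarithm and one factor $(1-\rho L)^{-1}$ from the leading term of the bound in [13].
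3. For deterministic methods in infinite dimensions, this rate and the threshold $\rho\mu<1$ are optimal (Theorem 3.9).

Several ingredients are borrowed. Damped proximal steps with a parameter in a window such as $(\rho,1/\mu)$ appear in [13, 14], and a slowly moving proximal centre appears in [15]. Our inner step is modelled on the composite extragradient step of [11, 12]. The inertial and step-size rules come from [1, 22]. The restarts use recursive regularization [16–18], and the lower bound uses a resisting oracle in the manner of [19]. To our knowledge, the new ingredients are the energy (3.4), the adaptive choice of the proximal parameter, and the hard operator in Theorem 3.9.

Section 2 collects preliminary facts, and Section 3 contains the algorithms and the three theorems. Sections 4 and 5 give an example and an application.

## 2. Preliminaries

We write $\to$ for strong convergence, $\rightharpoonup$ for weak convergence, and $P_C$ for the projection onto a nonempty closed convex set $C$.

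**Definition 2.1.** Let $\mu,\rho\ge0$. An operator $A:\mathbb H\to2^{\mathbb H}$ is called

(i) *$\mu$-hypomonotone* if $\langle v-v',z-z'\rangle\ge-\mu\|z-z'\|^2$ whenever $v\in Az$ and $v'\in Az'$;

(ii) *$\rho$-cohypomonotone* if $\langle v-v',z-z'\rangle\ge-\rho\|v-v'\|^2$ whenever $v\in Az$ and $v'\in Az'$.

**Lemma 2.2** ([20]). *Let $B:\mathbb H\to2^{\mathbb H}$ be monotone and let $c>0$.*

(i) *$B$ is maximal monotone if and only if $B+cI$ is onto.*

(ii) *A continuous monotone map on $\mathbb H$ is maximal monotone, and so is its sum with a maximal monotone operator.*

(iii) *If $B$ is maximal, then $B^{-1}(0)$ is closed and convex. Moreover, $v_n\in Bz_n$, $z_n\rightharpoonup p$ and $v_n\to0$ imply $0\in Bp$.*

(iv) *If $0\in Bp$ and $0\in Bp'+c(p'-u)$, then $\|p'-u\|^2+\|p'-p\|^2\le\|u-p\|^2$.*

**Lemma 2.3** ([21]). *Let $W_r\ge0$ satisfy $W_{r+1}\le(1-\varrho_r)W_r+\varrho_r\varsigma_r+\kappa_r$ for large $r$. Suppose that $\varrho_r\in(0,1)$, $\sum\varrho_r=\infty$, $\limsup\varsigma_r\le0$, $\kappa_r\ge0$ and $\sum\kappa_r<\infty$. Then $W_r\to0$.*

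The next lemma is a standard observation; compare [7].

**Lemma 2.4.** *Let $A=X+Y$ be $\mu$-hypomonotone and $\rho$-cohypomonotone, and let $\rho<\Theta<1/\mu$, where $1/0=\infty$. Then*
$$M(z+\Theta v):=v\qquad(v\in Az)$$
*defines a monotone Lipschitz map $M:\mathbb H\to\mathbb H$ with $M^{-1}(0)=\Psi$. The set $\Psi$ is closed and convex. If $v_n\in Az_n$, $z_n\rightharpoonup p$ and $v_n\to0$, then $p\in\Psi$.*

**Proof.** The map $X+(L+\mu)I$ is continuous and monotone, so $(A+\mu I)+(L+1)I$ is onto by Lemma 2.2. Hence the monotone operator $A+\mu I$ is maximal. Since $1/\Theta>\mu$, the operator $I+\Theta A$ is onto.

For $s=z+\Theta v$ and $s'=z'+\Theta v'$, cohypomonotonicity gives
$$\langle v-v',s-s'\rangle\ge(\Theta-\rho)\|v-v'\|^2.$$
Thus $M$ is well defined, monotone and Lipschitz, and its zeros are those of $A$. The remaining claims follow from Lemma 2.2(iii), applied to $M$ and the points $z_n+\Theta v_n$. □

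## 3. Main results

**Assumption 3.1.**

(i) $\Psi\ne\emptyset$.

(ii) $X$ is $L$-Lipschitz continuous and $Y$ is maximal monotone.

(iii) $A=X+Y$ is $\mu$-hypomonotone and $\rho$-cohypomonotone, with $\rho\mu<1$.

(iv) $f:\mathbb H\to\mathbb H$ is a contraction with constant $\eta\in[0,1)$.

**Assumption 3.2.** The sequences $\{\delta_r\}\subset(0,1)$, $\{\varepsilon_r\},\{\varpi_r\}\subset[0,\infty)$ and $\{\nu_r\}\subset(0,1]$ satisfy:

(i) $\delta_r\to0$, $\sum\delta_r=\infty$ and $\varepsilon_r+\varpi_r=o(\delta_r)$;

(ii) $\nu_r$ is nonincreasing, $\nu_r\to0$, $\delta_r=o(\nu_r^3)$ and $\nu_{r-1}-\nu_r=o(\nu_r^4)$.

**Remark 3.3.** One admissible choice is $\delta_r=1/(r+1)$, $\varepsilon_r=\varpi_r=r^{-2}$ and $\nu_r=r^{-1/4}$.

Condition (ii) places no further restriction on $\delta_r$. Given (i), put $n_1=1$, $n_r=\min\{n_{r-1}+1,\,1/\sup_{j\ge r}\delta_j\}$ and $\nu_r=n_r^{-1/4}$. Then $n_r\uparrow\infty$, $\delta_r\le\nu_r^4$ and $\nu_{r-1}-\nu_r=O(\nu_r^5)$.

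### 3.1. Strong convergence

A *state* is a triple $(t,z,v)$ with $v\in Az$. Given a state, parameters $\Theta>0$ and $h\in(0,1]$, and a new point $t^+$, the *tracking step* computes

$$\begin{gathered}
x=z+h(t-z-\Theta v),\qquad s=\frac{z+ht^+}{1+h},\qquad \gamma=\frac{h\Theta}{1+h},\\
z^+=J^Y_\gamma(s-\gamma Xx),\qquad v^+=\frac{s-z^+}{\gamma}+Xz^+-Xx.
\end{gathered}\tag{3.1}$$

Then $v^+\in Az^+$, so $(t^+,z^+,v^+)$ is again a state. This is one Tseng-type step towards solving $t^+\in z+\Theta Az$. It costs one resolvent and two evaluations of $X$.

---

**Algorithm 1.** Self-adaptive inertial viscosity algorithm with tracking.

**Initialization.** Choose $\alpha,\beta\ge0$, $\vartheta_1>0$, $\epsilon\in(0,1/\sqrt2)$, a summable sequence $\{\sigma_r\}\subset[0,\infty)$, and $t_{-1},t_0,t_1\in\mathbb H$. Put $z_1=J_1^Yt_1$, $v_1=t_1-z_1+Xz_1$ and $\mu_1=0$. For $r=1,2,\dots$, perform the following steps.

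**Step 1.** Set
$$\Theta_r=\frac1{\mu_r+\nu_r},\qquad h_r=\min\Big\{1,\frac{\vartheta_r}{\Theta_r}\Big\},\qquad\lambda_r=\frac{\nu_r}{16(1+\mu_r)},$$
$$\alpha_r=\min\Big\{\alpha,\frac{\varepsilon_r}{\|t_r-t_{r-1}\|}\Big\},\qquad\beta_r=\min\Big\{\beta,\frac{\varpi_r}{\|t_{r-1}-t_{r-2}\|}\Big\}.$$

**Step 2.** Compute
$$\begin{aligned}w_r&=t_r+\alpha_r(t_r-t_{r-1})+\beta_r(t_{r-1}-t_{r-2}),\\ t_{r+1}&=\delta_rf(w_r)+(1-\delta_r)w_r-h_r\lambda_r\Theta_rv_r.\end{aligned}\tag{3.2}$$
Obtain $x_r,z_{r+1},v_{r+1}$ by applying (3.1) to $(t_r,z_r,v_r)$ with $\Theta_r$, $h_r$ and $t^+=t_{r+1}$.

**Step 3.** Update
$$\begin{aligned}\vartheta_{r+1}&=\min\Big\{\vartheta_r+\sigma_r,\ \frac{\epsilon\|z_{r+1}-x_r\|}{\|Xz_{r+1}-Xx_r\|}\Big\},\\ \mu_{r+1}&=\max\Big\{\mu_r,\ -\frac{\langle v_{r+1}-v_r,z_{r+1}-z_r\rangle}{\|z_{r+1}-z_r\|^2}\Big\}.\end{aligned}\tag{3.3}$$

A quotient with zero denominator is omitted from its minimum or maximum.

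---

For the analysis, fix a *reference pair* $(z^*,v^*)$ with $v^*\in Az^*$, and put $p=z^*+\Theta v^*$. For a state $(t,z,v)$ and $\lambda>0$, define
$$d=t-z-\Theta v,\qquad V=\Theta(v-v^*),\qquad \mathcal N(p)=\big(\|t-p\|^2+\|d\|^2\big)^{1/2},$$
$$E=\|t-p\|^2+\|d\|^2-2\lambda\|d+V\|^2.\tag{3.4}$$
Note that $t-p=(z-z^*)+V+d$. The negative term in $E$ cancels the leading coupling between $V$ and $d$. This is what permits $\lambda$ to be of order $1-\rho\mu$.

**Lemma 3.4.** *Let Assumption 3.1(iii) hold and let $16\lambda\le1-\rho\mu$. Then, for every $\Theta>0$,*
$$(1-\rho\mu)\|V\|^2\le2\mathcal N(p)^2,\qquad \tfrac38\mathcal N(p)^2\le E\le\mathcal N(p)^2.$$

**Proof.** The minimum of two nonnegative numbers is at most their geometric mean. Definition 2.1 therefore gives $\langle V,z-z^*\rangle\ge-\sqrt{\rho\mu}\,\|V\|\|z-z^*\|$. Completing the square, we obtain
$$(1-\rho\mu)\|V\|^2\le\|z-z^*+V\|^2\le(\|t-p\|+\|d\|)^2.$$
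This proves the first claim. It also gives
$$(1-\rho\mu)\|d+V\|^2\le(\|t-p\|+2\|d\|)^2\le5\mathcal N(p)^2,$$
so $2\lambda\|d+V\|^2\le\frac58\mathcal N(p)^2$. □

**Lemma 3.5.** *Let $A$ be $\rho$-cohypomonotone, $0<\lambda\le\frac1{16}$ and $0\le\xi\le\frac1{32}$. Consider a tracking step, and define $k$ by $t^+=t-h\lambda V+k$. Suppose that*

(a) $\rho\le(1-16\lambda)\Theta$;

(b) $\Theta\langle v^+-v,z^+-z\rangle\ge-(1-16\lambda+\xi)\|z^+-z\|^2$;

(c) $h\Theta\|Xz^+-Xx\|\le\|z^+-x\|/\sqrt2$.

*Then the energy $E^+$ of the new state, with the same parameters and reference pair, satisfies*
$$E^+\le E+2\langle k,t-p\rangle+\frac{\|k\|^2}{4h\lambda}-h\lambda\big(\|d\|^2+8\lambda\|V\|^2\big)+4\xi\|d\|^2.\tag{3.5}$$

**Proof.** Put $b=(z^+-z)/h$ and $e=b-d$. By (3.1),
$$z^+-x=he,\qquad d^+=b-\Theta(Xz^+-Xx).$$
Hence (c) gives $\|d^+-b\|^2\le\frac12\|e\|^2$. We estimate the three terms of $E$ in turn.

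By (a) and cohypomonotonicity, $\langle V,t-p\rangle\ge16\lambda\|V\|^2+\langle V,d\rangle$. Also $\|k-h\lambda V\|^2\le2\|k\|^2+2h\lambda^2\|V\|^2$, since $h\le1$. Therefore
$$\|t^+-p\|^2-\|t-p\|^2\le2\langle k,t-p\rangle+2\|k\|^2-30h\lambda^2\|V\|^2-2h\lambda\langle V,d\rangle.\tag{3.6}$$

Next, $d^+-d=k-h\lambda V-hb-\Theta(v^+-v)$. Using (b), we get
$$\begin{aligned}\|d^+\|^2-\|d\|^2&=2\langle d^+-d,b\rangle+\|d^+-b\|^2-\|e\|^2\\&\le2\langle k,b\rangle-2h\lambda\langle V,b\rangle-32h\lambda\|b\|^2+2\xi\|b\|^2-\tfrac12\|e\|^2.\end{aligned}\tag{3.7}$$

Finally, $(d^++V^+)-(d+V)=k-h(b+\lambda V)$. Convexity of the squared norm yields
$$-2\lambda\big(\|d^++V^+\|^2-\|d+V\|^2\big)\le4h\lambda\langle d+V,b+\lambda V\rangle-4\lambda\langle k,d+V\rangle.\tag{3.8}$$

Adding (3.6)–(3.8) gives $E^+-E\le2\langle k,t-p\rangle+S_1+S_2$, where
$$\begin{aligned}S_1={}&-26h\lambda^2\|V\|^2-32h\lambda\|b\|^2+4h\lambda\langle d,b\rangle-\tfrac12\|e\|^2\\&+2h\lambda\langle V,e\rangle+4h\lambda^2\langle V,d\rangle+2\xi\|b\|^2,\\ S_2={}&2\|k\|^2+2\langle k,b\rangle-4\lambda\langle k,V\rangle-4\lambda\langle k,d\rangle.\end{aligned}$$

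The last three terms of $S_1$ are bounded, respectively, by
$$8h\lambda^2\|V\|^2+\tfrac18\|e\|^2,\qquad 2h\lambda^2\|V\|^2+\tfrac18h\lambda\|d\|^2,\qquad4\xi\|d\|^2+\tfrac18\|e\|^2.$$
The remaining term $-\frac14\|e\|^2$ is at most $-4h\lambda\|b-d\|^2$. Moreover,
$$-32\|b\|^2+4\langle d,b\rangle-4\|b-d\|^2=-18\|b\|^2-2\|d\|^2-2\|3b-d\|^2.$$
Consequently,
$$S_1\le-16h\lambda^2\|V\|^2-18h\lambda\|b\|^2-\tfrac{15}8h\lambda\|d\|^2+4\xi\|d\|^2.$$

Young's inequality gives
$$S_2\le18h\lambda\|b\|^2+8h\lambda^2\|V\|^2+\tfrac12h\lambda\|d\|^2+\Big(2h\lambda+\frac1{18}+\frac\lambda2+8\lambda^2\Big)\frac{\|k\|^2}{h\lambda}.$$
The bracket is at most $\frac18+\frac1{18}+\frac1{32}+\frac1{32}<\frac14$. Adding the bounds for $S_1$ and $S_2$ proves (3.5). □

**Theorem 3.6.** *Let Assumptions 3.1 and 3.2 hold, and let $q$ be the unique point with $q=P_\Psi f(q)$. Then the sequences of Algorithm 1 satisfy $t_r\to q$, $z_r\to q$ and $v_r\to0$.*

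**Proof.** The point $q$ exists and is unique by Lemma 2.4 and the contraction principle. Below, $c$ and $C$ denote positive constants independent of $r$, and estimates are asserted for all large $r$.

*Step 1: the parameters.* By (3.3), $\vartheta_r\ge\min\{\vartheta_1,\epsilon/L\}$ and $\vartheta_{r+1}\le\vartheta_r+\sigma_r$. Hence $\vartheta_r$ has a positive limit. The sequence $\mu_r$ is nondecreasing and bounded by $\mu$. It follows that
$$\lambda_r\downarrow0,\qquad\lambda_r\ge c\nu_r,\qquad h_r\ge c\nu_r,\qquad \frac1{1+\mu}\le\Theta_r\le\frac1{\nu_r}.$$

Put $\xi_r=\Theta_r(\mu_{r+1}-\mu_r)\ge0$. Either $\mu_r\equiv0$, or $\Theta_r$ is bounded. In both cases $\sum\xi_r<\infty$.

The hypotheses of Lemma 3.5 hold at step $r$ with $\xi=\xi_r$:

- Condition (a) holds because $\rho/\Theta_r\le\rho\mu+\rho\nu_r$, $\rho\mu<1$ and $\lambda_r\to0$.
- Condition (b) follows from (3.3), since $\Theta_r\mu_{r+1}=1-\Theta_r\nu_r+\xi_r\le1-16\lambda_r+\xi_r$.
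- Condition (c) follows from (3.3), since $h_r\Theta_r\le\vartheta_r$ and $\epsilon\vartheta_r/\vartheta_{r+1}\to\epsilon<1/\sqrt2$.

Lemma 3.4 also applies, because $\lambda_r\to0$.

*Step 2: changing parameters in the energy.* Use the reference pair $(q,0)$, and put
$$d_r=t_r-z_r-\Theta_rv_r,\qquad V_r=\Theta_rv_r,\qquad R_r=\|d_r\|^2+\|V_r\|^2.$$
Let $E_r$ be the energy of $(t_r,z_r,v_r)$ with parameters $(\Theta_r,\lambda_r)$. Let $W_r$ be the energy of the same state with parameters $(\Theta_{r-1},\lambda_{r-1})$. Thus
$$W_r=\|t_r-q\|^2+\|d_r+\chi_rV_r\|^2-2\lambda_{r-1}\|d_r+V_r\|^2,$$
where
$$\chi_r=1-\frac{\Theta_{r-1}}{\Theta_r}=\Theta_{r-1}(\nu_{r-1}-\nu_r)-\xi_{r-1}.$$
Assumption 3.2(ii) gives $|\chi_r|\le o(\nu_r^3)+\xi_{r-1}$. Hence
$$|E_r-W_r|\le\big(o(\nu_r^3)+2\xi_{r-1}+4(\lambda_{r-1}-\lambda_r)\big)R_r.\tag{3.9}$$
By Lemma 3.4, $\|t_r-q\|^2+R_r\le CE_r$. The coefficient in (3.9) tends to zero, so
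$$\|t_r-q\|^2+R_r\le CW_r,\qquad W_r\le\|t_r-q\|^2+2R_r.\tag{3.10}$$

*Step 3: the recursion.* At step $r$, the vector $k$ of Lemma 3.5 is
$$k_r=\delta_rf(w_r)+(1-\delta_r)w_r-t_r.$$
The map $\delta_rf+(1-\delta_r)I$ is nonexpansive, so
$$\|k_r-\delta_r(f(t_r)-t_r)\|\le\|w_r-t_r\|\le\varepsilon_r+\varpi_r=o(\delta_r).$$
In particular, $\|k_r\|\le C\delta_r(1+\|t_r-q\|)$.

Write $\Gamma_r=\langle f(q)-q,t_r-q\rangle$. The contraction property, (3.10) and $\delta_r=o(h_r\lambda_r)$ give
$$2\langle k_r,t_r-q\rangle+\frac{\|k_r\|^2}{4h_r\lambda_r}\le-2(1-\eta)\delta_r\|t_r-q\|^2+2\delta_r\Gamma_r+o(\delta_r)(1+W_r).$$

Insert this in (3.5), whose left side is $W_{r+1}$. The dissipation in (3.5) is at least $8h_r\lambda_r^2R_r\ge c\nu_r^3R_r$. Now use (3.9) and $\|t_r-q\|^2\ge W_r-2R_r$. The resulting terms $o(\nu_r^3)R_r$ and $O(\delta_r)R_r$ are absorbed by half of the dissipation. The terms with summable coefficients are bounded using $R_r\le CW_r$. We obtain
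$$W_{r+1}\le\big(1-(1-\eta)\delta_r+a_r\big)W_r+2\delta_r\Gamma_r-c\nu_r^3R_r+o(\delta_r),\tag{3.11}$$
where $a_r=C(\xi_r+\xi_{r-1}+\lambda_{r-1}-\lambda_r)$ is summable.

*Step 4: boundedness.* Since $|\Gamma_r|\le C\sqrt{W_r}$, inequality (3.11) yields a constant $C_0$ such that
$$W_{r+1}\le(1+a_r)W_r-\tfrac12(1-\eta)\delta_r(W_r-C_0)\le(1+a_r)\max\{W_r,C_0\}.$$
Hence $\{W_r\}$ is bounded. By (3.10), so are $\{t_r\}$ and $\{\Gamma_r\}$.

*Step 5: convergence.* We claim that
$$\limsup_{r\to\infty}\big(2\Gamma_r-c\nu_r^3\delta_r^{-1}R_r\big)\le0.$$
Otherwise this expression exceeds a positive constant along a subsequence. Since $\nu_r^3/\delta_r\to\infty$, we have $R_r\to0$ along it. Thus $v_r\to0$ and $t_r-z_r\to0$ along that subsequence.

Pass to a further subsequence with $t_r\rightharpoonup\bar q$. Lemma 2.4 gives $\bar q\in\Psi$. Then $\Gamma_r\to\langle f(q)-q,\bar q-q\rangle\le0$, because $q=P_\Psi f(q)$. This contradiction proves the claim.

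Lemma 2.3, applied to (3.11) with $\kappa_r=a_rW_r$, now gives $W_r\to0$. All three conclusions follow from (3.10). □

**Remark 3.7.** If $\dim\mathbb H<\infty$, Theorem 3.6 remains true when Definition 2.1(ii) is required only for $z'\in\Psi$ and $v'=0$. This is the weak Minty condition of [9], imposed at every solution.

Indeed, Lemmas 3.4 and 3.5 use cohypomonotonicity only against the reference pair, and the graph of $A$ is closed. It remains to check that $\Psi$ is convex. Write a convex combination $s$ of solutions as $z+\Theta v$ with $v\in Az$ and $\rho<\Theta<1/\mu$, which requires only hypomonotonicity. Averaging $\langle v,s-p\rangle\ge(\Theta-\rho)\|v\|^2$ over those solutions $p$ gives $v=0$, so $s\in\Psi$.

### 3.2. A residual bound

Now suppose that $L$, $\mu$ and $\rho$ are known, with $0<\mu\le L$ and $\rho\mu<1$. Put
$$\Theta=\frac12\Big(\rho+\frac1\mu\Big),\qquad h=\frac1{2\Theta L},\qquad\lambda=\frac{1-\rho\mu}{32},$$
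$$\Lambda=\frac{L}{\mu(1-\rho\mu)},\qquad K=\Big\lceil\frac4{h\lambda}\Big\rceil,\qquad\ell=\lceil\log_4(11\Lambda)\rceil.$$
Then $1/(2\mu)\le\Theta<1/\mu$, $h\le1$ and $K\le257\Lambda$.

For $a\in\{1,\frac12,\frac14,\dots\}$ and $u\in\mathbb H$, a *block* $\mathcal B(a,u)$ consists of $K/a$ tracking steps with
$$t^+=\delta u+(1-\delta)t-h\lambda\Theta v,\qquad\delta=ah\lambda.$$
This is (3.2) with $f\equiv u$, constant parameters and no inertia. Each block starts from the state left by the previous one.

---

**Algorithm 2.** Restarted variant.

**Initialization.** Given $u\in\mathbb H$ and $N\ge4K\ell$, put $m=\lfloor\log_2(N/(2K))\rfloor$ and $a_j=2^{j-m}$. Start from
$$t=u,\qquad z=J^Y_{1/(2L)}\Big(u-\frac{Xu}{2L}\Big),\qquad v=2L(u-z)+Xz-Xu.$$

**Step 1.** Run $\mathcal B(1,u)$ $\ell$ times. Call the resulting first component $\hat t_0$, and put $u_1=\hat t_0$.

**Step 2.** For $j=1,\dots,m$, run $\mathcal B(a_j,u_j)$. Call the resulting first component $\hat t_j$, and put $u_{j+1}=(u_j+\hat t_j)/2$.

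**Step 3.** Run $\mathcal B(1,u_m)$ $\ell$ times and return $(z,v)$.

---

**Theorem 3.8.** *Let Assumption 3.1(i)–(iii) hold with $0<\mu\le L$. Let $N\ge4K\ell$ and $D=\operatorname{dist}(u,\Psi)$. Algorithm 2 uses at most $N+1$ resolvents and $2N+2$ evaluations of $X$. It returns $v\in(X+Y)z$ with*
$$\|v\|\le2\cdot10^4\,\frac{LD}{(1-\rho\mu)N}.$$

**Proof.** The number of tracking steps is at most $K(2\ell+2^m)\le N$, which gives the cost.

*One block.* Let $M$ be the map of Lemma 2.4, and let $p$ be the unique zero of $\Theta M+a(I-u')$. Analyse $\mathcal B(a,u')$ with the reference pair $(p-\Theta Mp,Mp)$. Then $k=-\delta(t-p)$.

Lemma 3.5 applies with $\xi=0$, because
$$1-16\lambda=\Theta\mu,\qquad\Theta^2\mu\ge\rho,\qquad h\Theta L=\tfrac12.$$
Since $\delta\le h\lambda$, it gives $E^+\le E-\delta\mathcal N(p)^2\le(1-\delta)E$. The block therefore multiplies $E$ by at most $\exp(-4)$. As $\frac83\exp(-4)<\frac1{16}$, Lemma 3.4 shows that
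$$\text{each block reduces }\mathcal N(p)\text{ by a factor of at least }4.\tag{3.12}$$

*Step 1 of the algorithm.* Let $p_0=P_\Psi u$. The map $J^Y_{1/(2L)}(I-X/(2L))$ fixes $p_0$ and is $\frac32$-Lipschitz. So the initial state satisfies
$$\|u-z\|\le\tfrac52D,\qquad\|v\|\le\tfrac{15}2LD,\qquad\|d\|\le10LD/\mu.$$
Let $\bar p$ be the zero of $\Theta M+I-u$. By Lemma 2.2(iv), both $\|\bar p-u\|$ and $\|\bar p-p_0\|$ are at most $D$. Initially, therefore, $\mathcal N(\bar p)\le11\Lambda D$. After Step 1, (3.12) gives $\mathcal N(\bar p)\le D$, and hence $\mathcal N(p_0)\le2D$.

*Step 2 of the algorithm.* Put $F_0=\Theta M$. For $1\le j\le m$, put $F_j=\Theta M+a_j(I-u_j)$ and let $p_j$ be its zero. Then
$$F_{j+1}=F_j+c_j(I-\hat t_j),\qquad c_0=a_1,\quad c_j=a_j\ \ (j\ge1).$$
Lemma 2.2(iv) gives
$$\max\{\|p_{j+1}-\hat t_j\|,\ \|p_{j+1}-p_j\|\}\le\|\hat t_j-p_j\|.\tag{3.13}$$

Let $\pi_j$ be the value of $\mathcal N(p_j)$ when $\hat t_j$ is produced. By (3.12) and (3.13), $\pi_{j+1}\le\pi_j/4$, so $\pi_j\le2D\,4^{-j}$. Using (3.13) again,
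$$\|\hat t_j-p_m\|\le\sum_{i=j}^{m-1}\pi_i\le\tfrac83D\,4^{-j}\qquad(j<m).$$
Since $F_mp_m=0$, it follows that
$$\Theta\|Mp_m\|\le\sum_{j=0}^{m-1}c_j\|\hat t_j-p_m\|\le\tfrac83D\cdot\tfrac32a_1=8\cdot2^{-m}D.$$

*Step 3 of the algorithm.* Since $a_m=1$, the final state satisfies $\mathcal N(p_m)\le4^{-\ell}\pi_m$. By Lemma 3.4,
$$\Theta\|v-Mp_m\|\le\sqrt{2\Lambda}\,4^{-\ell}\pi_m\le2^{-m}D.$$
Thus $\|v\|\le9\cdot2^{-m}D/\Theta\le18\mu\,2^{-m}D$. The bounds $2^{-m}\le4K/N$ and $K\le257\Lambda$ finish the proof. □

We have not tried to optimize the numerical constant.

### 3.3. Optimality

The hard problems below have $Y=0$, so resolvents of $Y$ give no information. A *deterministic method with $N$ evaluations* chooses query points $x_1,\dots,x_N$ and an output $x_{N+1}$. Each of these points is an arbitrary function of the values of $X$ already observed.

**Theorem 3.9.** *Let $\dim\mathbb H=\infty$, $0<\mu\le L$, $\rho\ge0$ and $D>0$. Let $\mathcal C$ be the class of affine maps $X$ that are $L$-Lipschitz, $\mu$-hypomonotone and $\rho$-cohypomonotone, and have a zero of norm at most $D$. Fix a deterministic method with $N$ evaluations.*

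(i) *If $\rho\mu<1$ and $N\ge2\Lambda$, then for some $X\in\mathcal C$,*
$$\|Xx_{N+1}\|\ge\frac{LD}{32(1-\rho\mu)N}.$$

(ii) *If $\rho\mu\ge1$, then $\|Xx_{N+1}\|\ge\mu D$ for some $X\in\mathcal C$, whatever the value of $N$.*

*Moreover, Theorem 3.6 is false if $\rho\mu=1$ is allowed.*

**Proof.** Replacing $X$ by $X/\mu$, we may assume that $\mu=1$. Let $\mathcal L$ be the real Hilbert space of series $\sum_{j\in\mathbb Z}s_j\zeta^j$ on the unit circle with real square-summable coefficients. Let $\mathcal L_k$ be the subspace on which $s_j=0$ for $j>k$. Its elements extend holomorphically to $|\zeta|>1$.

*The operator for (i).* Put $g=1-\rho$, $n=(L+1)/2$ and $\tau=n/N$. Then $\tau\le g/2$. Define
$$\omega=1+n(\zeta-1),\qquad\omega_0=1+\tau,\qquad c=\frac{\rho\,\omega_0}{1+2g}\in[0,1-g],$$
$$\psi(\zeta)=\frac{\omega(\omega-\omega_0)}{(1+2g)(\omega-c)}.$$
For $|\zeta|\ge1$ we have $|\omega|\ge1$. Thus $\psi$ is holomorphic there, has a simple pole at infinity, and vanishes at $\zeta_0=1+1/N$.

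On the unit circle we also have $\operatorname{Re}\omega\le1$ and $|\omega|\le L$. The identities
$$\frac1\psi=\frac\rho\omega+\frac{3g}{\omega-\omega_0},\qquad(1+2g)\psi=\omega-\frac{\omega_0-c}{1-c/\omega}$$
therefore give, for $|\zeta|=1$,
$$\operatorname{Re}\frac1\psi\le\rho,\qquad\frac1{|\psi|}\le\frac{4g}\tau,\qquad\operatorname{Re}\psi\le1.\tag{3.14}$$

The real Möbius map $\omega\mapsto(\omega-\omega_0)/(\omega-c)$ sends $\{|\omega|\ge1\}$ into the disc with diameter
$$\Big[-\frac{\tau}{1-c},\ \frac{2+\tau}{1+c}\Big].$$
Both endpoints have modulus at most $1+2g$, since $\tau\le1-c$ and $(1+2g)(1+c)=2+\tau+g(1-\tau)$. Hence $|\psi|\le|\omega|\le L$ on the unit circle.

Let $B$ be multiplication by $-\psi$ on $\mathcal L$. By these bounds and $\operatorname{Re}\psi=|\psi|^2\operatorname{Re}(1/\psi)$, the operator $B$ is $L$-Lipschitz, $1$-hypomonotone and $\rho$-cohypomonotone. Also $\|B^{-1}\|\le4g/\tau$ and $B\mathcal L_k\subset\mathcal L_{k+1}$.

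Let $y$ be the positive multiple of $\sum_{j\le0}\zeta_0^j\zeta^j$ with $\|y\|=\tau D/(4g)$. Then $\|B^{-1}y\|\le D$. With $S=(\sum_{j\le0}\zeta_0^{2j})^{1/2}$, we have $y(\zeta_0)=S\|y\|$.

If $x\in\mathcal L_N$, then $Bx-y\in\mathcal L_{N+1}$ and $(Bx)(\zeta_0)=0$. The Cauchy–Schwarz inequality gives
$$S\|y\|=|(Bx-y)(\zeta_0)|\le\zeta_0^{N+1}S\|Bx-y\|\le4S\|Bx-y\|.$$
Put $\mathcal K_k=\operatorname{span}\{y,By,\dots,B^{k-1}y\}\subset\mathcal L_{k-1}$. We have shown that
$$\|Bx-y\|\ge\frac{\tau D}{16g}\ge\frac{LD}{32gN}\qquad(x\in\mathcal K_{N+1}).\tag{3.15}$$

*The operator for (ii).* Let $B$ be multiplication by $\zeta$, and let $y$ be the constant $D$. Since $B$ is unitary and $\rho,L\ge1$, it has the three required properties, and $\|B^{-1}y\|=D$. Now $\mathcal K_k=\operatorname{span}\{1,\dots,\zeta^{k-1}\}$, so
$$\|Bx-y\|\ge D\qquad(x\in\mathcal K_{N+1}).\tag{3.16}$$

*The resisting oracle.* In both cases $\dim\mathcal K_k=k$, because $B$ raises the top degree by one. Choose orthonormal $e_1,\dots,e_{N+1}$ with $\mathcal K_k=\operatorname{span}\{e_1,\dots,e_k\}$. Fix a unit vector $Ue_1\in\mathbb H$.

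When $x_k$ is queried, choose a unit vector $Ue_{k+1}$ orthogonal to $Ue_1,\dots,Ue_k$ and to $x_1,\dots,x_k$. Extend $U$ linearly to $\mathcal K_{k+1}$ and answer
$$U\Big(B\sum_{i\le k}\langle x_k,Ue_i\rangle e_i-y\Big).$$

After the output is chosen, extend $U$ to a linear isometry $\mathcal L\to\mathbb H$ that maps $\mathcal K_{N+1}^\perp$ orthogonally to $x_1,\dots,x_{N+1}$. This is possible because $\dim\mathbb H=\infty$. Then
$$U^*x_k=\sum_{i\le k}\langle x_k,Ue_i\rangle e_i\in\mathcal K_k\qquad(k\le N+1).$$

The map $Xx=U(BU^*x-y)$ therefore agrees with every answer. It inherits the three properties of $B$ and vanishes at $UB^{-1}y$, so $X\in\mathcal C$. Now (3.15) proves (i), and (3.16) proves (ii).

*The last assertion.* On $\mathcal L$, take $Xx=\zeta x-D$, $Y=0$, $f=0$ and $t_{-1}=t_0=t_1=0$. Here $\rho=\mu=1$. All iterates of Algorithm 1 are polynomials in $\zeta$. They stay at distance at least $D$ from the unique solution $D\zeta^{-1}$. □

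## 4. Example

**Example 4.1.** Regard $\mathbb H=\mathbb C^2$ as a real Hilbert space. For $L\ge\sqrt2$, let
$$X(t',t'')=\big((-1+i)t',\ iLt''\big),\qquad Y=0,\qquad f=0.$$
The best constants are $\mu=1$ and $\rho=1/2$. By Theorem 3.6, Algorithm 1 converges to the unique solution $0$ for every $L$. For $L\ge2$, the problem lies outside the range $\rho L<1$ of [13].

In (1.2), the passage from $w_r$ to $y_r$ multiplies the first coordinate by $1+\vartheta_r-i(\vartheta_r+2\vartheta_r^2)$. The rules of [1] ensure that $\|w_r-t_r\|\le\varepsilon_r+\varpi_r\to0$ and $\vartheta_r\ge\underline\vartheta$, where $\underline\vartheta>0$ does not depend on the initial points. Hence
$$|t'_{r+1}|\ge(1-\delta_r)(1+\underline\vartheta)\big(|t'_r|-\varepsilon_r-\varpi_r\big).$$
For every admissible choice of its parameters, (1.2) therefore diverges once $|t_1'|$ is large enough.

## 5. Application

Consider the stationarity problem for
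$$\min_x\max_y\ \varphi(x,y)+\langle Qx,y\rangle.$$
Suppose that $\nabla\varphi$ is $\mu$-Lipschitz with $\mu>0$, and that $Q$ is bounded, linear and invertible with $s:=\|Q^{-1}\|^{-1}>2\mu$. No convexity or concavity of $\varphi$ is assumed.

Take $Y=0$ and $X(x,y)=(\nabla_x\varphi+Q^*y,\,-\nabla_y\varphi-Qx)$. The linear part is skew, so $X$ is $\mu$-hypomonotone. Its inverse has norm $1/s$, so $X$ has a unique zero by the contraction principle, and
$$\|Xt-Xt'\|\ge(s-\mu)\|t-t'\|.$$
Hence $X$ is $\rho$-cohypomonotone with
$$\rho=\frac{\mu}{(s-\mu)^2},\qquad\rho\mu=\Big(\frac\mu{s-\mu}\Big)^2<1.$$
Theorems 3.6 and 3.8 apply with $L=\|Q\|+\mu$, however large $\|Q\|$ is. With these constants, the condition $\rho L<1$ would also require $\|Q\|+\mu<(s-\mu)^2/\mu$.

## 6. Conclusions

The conclusion of [1, Theorem 3.6] holds, for a modified iteration of the same cost, on every solvable inclusion (1.1) that is $\mu$-hypomonotone and $\rho$-cohypomonotone with $\rho\mu<1$. No problem constant has to be known, and the condition cannot be relaxed to $\rho\mu\le1$.

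For $0<\mu\le L$ and large $N$, the optimal deterministic residual in infinite dimensions has order $LD/((1-\rho\mu)N)$. The variant that attains this order uses the constants and the budget $N$. We prove no rate for Algorithm 1, and we leave open whether a fully self-adaptive method can attain the optimal one.
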